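# A Gaussian Sketch Is a Determinantal Sketch Plus Two Rows: Exact Averaging with Workers That May Abstain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed averaging of ridge solutions and regularized Newton directions when each worker holds one Gaussian sketch of fixed size $m$ and knows nothing about the spectrum of the data. Known corrections of the local regularization parameter remove the bias only approximately. We ask whether it can be removed exactly if a worker may decline to answer, and show that it can. After an eigenvalue test with three columns of noise, an accepted sketch can be rotated into two independent parts. One is an exact determinantal sketch with $m-2$ rows. The other is a pair of exact Gaussian samples whose covariance is proportional to the unknown resolvent. The resulting estimators have zero bias for every data matrix and every $m\ge2$, and relative variance at most about $d_\lambda/(m-d_\lambda)$, where $d_\lambda$ is the effective dimension. The acceptance probability has a closed form and is at least $1/2$ once $m\ge\lceil d_\lambda\rceil+2$. This sketch size is optimal to within two rows in the worst case.

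## 1 Introduction

We study the averaging of sketched solutions to $\ell_2$-regularized problems. Averaging reduces variance but leaves bias unchanged, so bias limits the number of workers that can be used profitably. Bartan & Pilanci (2020) correct the bias of Gaussian sketches by changing the regularization parameter of the sub-problems. Their formulas require identical singular values and hold in a limit. For other data they substitute the mean or the minimum singular value as a heuristic.

They also work on a serverless platform and note that one-shot averaging is asynchronous. In that setting the master averages whichever answers arrive. A worker can therefore inspect its sketch and stay silent, which changes the distribution of the answers. We ask whether this freedom can be used to make the bias exactly zero, for all data, with a sketch much smaller than the dimension.

### 1.1 Previous Work and Our Contributions

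The closest work is that of Dereziński et al. (2020). They prove that the local parameter $\lambda(1-d_\lambda/m)$ is exactly unbiased for *surrogate sketches*, whose law is reweighted by a determinant. These sketches have random size, and constructing them requires $d_\lambda$ and a sample from a determinantal process that depends on the full data. Rhee (2026) gives an exact calibration for determinantal row samples of fixed size. Determinantal averaging (Dereziński & Mahoney, 2019) instead applies determinant weights to subsamples of random size, at a cost in variance.

For ordinary Gaussian sketches with $m<d$, the guarantees we know of are approximate (Zhang & Pilanci, 2023; LeJeune et al., 2024). Romanov et al. (2025) estimate the local parameter from the sketch itself. For $m\ge1.5d_\lambda$, their error bound retains a term of order $m^{-1/2}$ however many workers are used. Liu & Schäfer (2026) approach the bias as a problem of functional estimation.

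Our main contribution is an exact decomposition: an accepted Gaussian sketch contains a determinantal sketch, and the worker can extract it from the sketched Gram matrix alone. From this we obtain estimators with zero bias, a variance bound, and a lower bound on the sketch size of any exact rule.

Several ingredients come from earlier work. Using determinant weights to make inverse moments computable is the idea behind the determinantal papers above. Dereziński et al. (2019) generate volume-rescaled Gaussian samples without regularization, using the fact that a determinant weight adds two degrees of freedom to a Wishart matrix. Their method needs more samples than dimensions. Our test can be viewed as a randomized form of the trace equation of Romanov et al. When the Gram matrix is scalar, the law of our test statistic is a case of an identity of Forrester & Rains (2001).

### 1.2 Paper Organization

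Section 2 fixes notation. Section 3 gives the decomposition (Theorem 1). Section 4 constructs the estimators and states their bias and variance (Theorems 2 and 3). Section 5 gives the lower bound (Theorem 4), and Section 6 describes applications. All proofs are in the supplementary file.

## 2 Preliminaries

### 2.1 Problem Setup and Notation

Let $A\in\mathbb R^{n\times d}$ and $\lambda>0$. Put $H=A^TA+\lambda I$, $L=AA^T$ and $\|x\|_H^2=x^THx$. The targets are

$$x^*=\arg\min_x\|Ax-b\|^2+\lambda\|x\|^2,\qquad \Delta^*=H^{-1}g .$$

For a Newton step, $A$ is the square-root factor of the unregularized Hessian and $g$ is the gradient. The data are deterministic.

Each worker draws its own $S\in\mathbb R^{m\times n}$, $m\ge2$, with independent $\mathcal N(0,1)$ entries. It uses only $SA$, $Sb$, $g$ and $\lambda$. We write

$$K=(SA)(SA)^T,\qquad \ell=m-2 .$$

Since $S$ is not normalized, a local parameter $s$ corresponds to $\lambda_2=s/m$ in the notation of Bartan & Pilanci.

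### 2.2 Effective Dimension

Let $a_1,\dots,a_n$ be the eigenvalues of $L$, and put $p_i=a_i/(a_i+\lambda)$ and $d_\lambda=\sum_ip_i$. Let $N$ be a sum of independent Bernoulli variables with means $p_i$, so that $\mathbb EN=d_\lambda$. These quantities appear only in the analysis.

## 3 Splitting a Gaussian Sketch

Algorithm 1 selects a regularization parameter and a plane in $\mathbb R^m$. It uses the classical fact that an ellipsoid with three distinct axes has exactly two central circular sections.

> **Algorithm 1: Test and Split**
>
> **Input:** $K$, $\lambda$.
>
> 1. Draw $G\in\mathbb R^{m\times3}$ with independent $\mathcal N(0,1)$ entries.
> 2. Let $s$ be the second largest eigenvalue of $\lambda GG^T-K$. If $s\le0$, **abstain**. Otherwise **accept**.
> 3. The matrix $\lambda G^T(K+sI)^{-1}G$ almost surely has eigenvalues $\eta_1>1>\eta_3$, with unit eigenvectors $v_1,v_2,v_3$. Using a fair random sign, set
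> $$v=\sqrt{1-\eta_3}\,v_1\pm\sqrt{\eta_1-1}\,v_3 .$$
> 4. Let $U\in\mathbb R^{m\times2}$ be a uniformly random orthonormal basis of the plane $(K+sI)^{-1/2}G\,\mathrm{span}(v_2,v)$. Independently, let $V\in\mathbb R^{m\times\ell}$ be one of its orthogonal complement.
>
> **Return** $(s,U,V)$.

The algorithm takes $O(m^3)$ operations once $K$ is formed. Its output has an explicit density.

**Lemma 1.** *Fix $K\succeq0$. On the acceptance event, $(s,[U,V])$ has the sub-probability density*

$$\frac{e^{-s/\lambda}}{\ell!\,\lambda^{\ell+1}}\;\exp\Big(-\frac{\operatorname{tr}U^TKU}{2\lambda}\Big)\;\det(V^TKV+sI)\tag{1}$$

*with respect to Lebesgue measure on $(0,\infty)$ and Haar probability measure on $O(m)$.*

The density does not involve the cross block $U^TKV$. This is why the sketch splits.

**Theorem 1 (Exact Decomposition).** *For every $A$, $\lambda>0$ and $m\ge2$, Algorithm 1 accepts with probability*

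$$\mathbb P(N\le m-2).$$

*Put $Z=U^TS$ and $Y=V^TS$. Conditional on acceptance:*

1. *The two rows of $Z$ are independent $\mathcal N\big(0,\lambda(L+\lambda I)^{-1}\big)$ vectors, independent of $(Y,s)$.*
2. *Relative to standard Gaussian measure for $Y$ and Lebesgue measure for $s>0$, the density of $(Y,s)$ is proportional to $e^{-s/\lambda}\det(YLY^T+sI)$.*
3. *The law of $s/\lambda$ is $\mathrm{Gamma}(m-1-N,1)$, mixed over $N$ conditioned on $N\le m-2$.*

Given $s$, the matrix $Y$ is the Gaussian determinantal design of Dereziński et al. (2020, Definition 2) with parameter $s/\lambda$, conditioned to have $m-2$ rows. When abstention is rare, part 3 shows that $s/m$ fluctuates around their value $\lambda(1-d_\lambda/m)$, although the worker never computes $d_\lambda$.

**Corollary 1.** *If $m\ge\lceil d_\lambda\rceil+2$, a worker accepts with probability at least $1/2$. If $t=m-1>d_\lambda$, it abstains with probability at most*

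$$e^{t-d_\lambda}(d_\lambda/t)^t\le e^{-(t-d_\lambda)^2/(2t)} .$$

For example, with $d_\lambda\le100$ and $m=201$, the abstention probability is below $10^{-16}$ in every dimension and for every condition number.

## 4 Averaging for Regularized Least Squares and Newton Sketch

An accepting worker forms $B=V^TKV=YLY^T$ and

$$\Phi=V(B+sI)^{-1}V^T+\frac{w}{2\lambda}\Pi,\qquad w=\frac{\det B}{\det(B+sI)}.\tag{2}$$

Here $\Pi$ is the orthogonal projector onto the complement of the range of $K^{1/2}V$. It has rank two whenever $w>0$. Empty determinants equal one.

> **Algorithm 2: Distributed Averaging with Abstention**
>
> **Each worker, in parallel:** Sketch the data and run Algorithm 1. On acceptance, send
> $$\hat x=(SA)^T\Phi\,Sb\qquad\text{or}\qquad\hat\Delta=\lambda^{-1}\big(g-(SA)^T\Phi\,SAg\big).$$
> **Master:** Average the vectors received.

The first term of (2) gives the usual estimators for the sketch $Y$, namely

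$$\arg\min_x\|YAx-Yb\|^2+s\|x\|^2\qquad\text{and}\qquad\frac s\lambda(A^TY^TYA+sI)^{-1}g .$$

The second term uses the two remaining rows to cancel the bias caused by conditioning. Its weight has mean $\mathbb P(N=\ell\mid N\le\ell)$, which is usually tiny.

**Theorem 2 (Zero Bias).** *For every $A$, $\lambda>0$ and $m\ge2$,*

$$\mathbb E[S^T\Phi S\mid\mathrm{accept}]=(AA^T+\lambda I)^{-1}.$$

*In particular, $\mathbb E[\hat x\mid\mathrm{accept}]=x^*$ and $\mathbb E[\hat\Delta\mid\mathrm{accept}]=\Delta^*$.*

**Theorem 3 (Variance).** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Suppose $d_\lambda\le(1-\epsilon)m$ and $m\ge C_\epsilon$, and put*

$$\rho=\frac{d_\lambda+C_\epsilon\sqrt{d_\lambda+1}}{m-d_\lambda}.$$

*Then, conditional on acceptance,*

$$\mathbb E\|\hat x-x^*\|_H^2\le\rho\,\|Ax^*-b\|^2,\qquad\mathbb E\|\hat\Delta-\Delta^*\|_H^2\le\rho\,\|A\Delta^*\|^2 .$$

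**Corollary 2.** *Under these assumptions, condition on $q\ge1$ workers answering. Their average satisfies $\mathbb E\|\bar x-x^*\|_H^2\le(\rho/q)\|Ax^*-b\|^2$. With fresh sketches and $g=Hx_t-A^Tb$, the iteration $x_{t+1}=x_t-\bar\Delta$ satisfies*

$$\mathbb E\big[\|x_{t+1}-x^*\|_H^2\mid x_t\big]\le\frac\rho q\,\|x_t-x^*\|_H^2 .$$

*Remark:* Without regularization, Theorem 1 of Bartan & Pilanci gives the contraction factor $q^{-1}\big(d/(m-d)+O_\epsilon(1/m)\big)$ when $d\le(1-\epsilon)m$. Corollary 2 has the same leading term with $d_\lambda$ in place of $d$, for every spectrum and every $q$.

### 4.1 Varying Sketch Sizes

Workers may use different sketch sizes without coordination, since every accepted answer is unbiased. A worker whose sketch is too small abstains more often but adds no bias.

The test can also estimate the size needed. On a separate pilot sketch, append rows to $S$ and $G$ one at a time. By eigenvalue interlacing, $s$ never decreases. Theorem 1 then shows that the first accepted size is distributed exactly as $N+2$. Its mean is $d_\lambda+2$ and its variance is at most $d_\lambda$.

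## 5 A Lower Bound on the Sketch Size

A *rule* sees $SA$, $g$ and $\lambda$, may use its own randomness, and either abstains or returns an integrable vector. Call it *exact* if its mean, conditional on answering, is $H^{-1}g$ whenever it answers with positive probability.

**Theorem 4.** *Let $n,d\ge m+1$. For every exact rule, with $g$ the first coordinate vector,*

$$\inf_{A:\ \operatorname{rank}A\le m+1}\mathbb P(\text{the rule answers})=0 .$$

The same conclusion holds for exact ridge rules that see $(SA,Sb)$, because $b=Ag$ gives $H^{-1}g=(g-x^*)/\lambda$.

Thus abstention cannot be avoided when $m<\min(n,d)$. Moreover, fix an integer $D\le\min(n,d)$ and consider all data with $d_\lambda\le D$. Since $d_\lambda\le\operatorname{rank}A$, no exact rule with $m<D$ has an answer probability bounded away from zero on this class. Algorithm 2 with $m=D+2$ answers with probability at least $1/2$.

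## 6 Example Applications

### 6.1 Logistic Regression and Barrier Methods

Both problems treated by Bartan & Pilanci have Hessians $A_t^TA_t+\lambda I$ whose spectrum changes at each iteration. Algorithm 2 gives exactly unbiased Newton directions for them, with no singular value estimate.

### 6.2 Hessians Without a Known Factor

Romanov et al. (2025) observe a positive semidefinite matrix $L$ through $SLS^T$ and estimate $(L+\lambda I)^{-1}$. Since $\Phi$ is computed from $K=SLS^T$ alone, $S^T\Phi S$ is an exactly unbiased estimator in their model, conditional on acceptance.

### 6.3 Confidence Intervals for the Optimal Value

The optimal ridge cost is $f^*=\lambda b^T(L+\lambda I)^{-1}b$. By Theorem 1, the two entries of $U^TSb$ are independent $\mathcal N(0,f^*)$ variables. Their squares, summed over $q$ accepting workers, have law $f^*\chi^2_{2q}$. This gives confidence intervals with exact coverage for one extra number per worker.

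## 7 Conclusion

Allowing workers to abstain removes the bias of regularized Gaussian sketching exactly, with no assumption on the singular values and no tuning. The reason is that an accepted Gaussian sketch splits into a determinantal sketch and two resolvent samples.

Our results are theoretical and rely on Gaussian rotation invariance. The variance bound requires proportional oversampling, although unbiasedness does not. Closing the gap of two rows, and extracting more than two resolvent samples from a sketch of nearly the same size, remain open.

## 8 Supplementary File

Replacing $(A,b,g)$ by $(A/\sqrt\lambda,b/\sqrt\lambda,g/\lambda)$, we assume $\lambda=1$. By rotation invariance of $S$, we take $L=\operatorname{diag}(a)$ in Sections 8.1 and 8.2. Write $e_k$ for the $k$th elementary symmetric polynomial and put

$$F(a)=\sum_{k\le\ell}e_k(a).$$

The vector $a^{(i)}$ is $a$ with its $i$th entry set to zero, and $y_i$ is the $i$th column of $Y$.

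### 8.1 Proofs of Theorems in Section 3

**Proof of Lemma 1.** For $t>0$, put $K_t=K+tI$ and $M_t=G^TK_t^{-1}G$. Call a number $t>0$ together with a plane in $\mathbb R^3$ a *solution* if the quadratic form $M_t-I$ vanishes on that plane.

*Counting solutions.* The matrices $M_t$ and $K_t^{-1/2}GG^TK_t^{-1/2}$ have the same nonzero eigenvalues. By Sylvester's law of inertia, $M_t-I$ and $GG^T-K-tI$ have equally many positive eigenvalues and equally many zero eigenvalues. Hence the middle eigenvalue of $M_t$ equals one exactly when $t=s$. By interlacing, this is necessary for a solution.

Almost surely this eigenvalue is simple. Indeed, the $m\times3$ matrices with a repeated singular value equal to one have codimension three, and the union over $t$ of their images under $K_t^{1/2}$ is a null set.

In its eigenbasis, the form $M_s-I$ is therefore $(\eta_1-1)x_1^2-(1-\eta_3)x_3^2$. Its zero set consists of the two planes in Algorithm 1. So there are two solutions on acceptance and none otherwise, and the algorithm picks one uniformly.

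*The intensity of solutions.* Parametrize planes, up to a null set, by unit normals $\nu$ in an open hemisphere. Choose a smooth orthonormal frame $E_\nu\in\mathbb R^{3\times2}$ of $\nu^\perp$. Solutions are the zeros of

$$\mathcal F(t,\nu)=E_\nu^TM_tE_\nu-I_2,$$

a map from three parameters to the three-dimensional space of symmetric $2\times2$ matrices. For nonnegative measurable $\phi$, the Kac–Rice formula (see Azaïs & Wschebor, 2009) reads

$$\mathbb E\sum_{\mathcal F(t,\nu)=0}\phi(t,\nu,G)=\iint\mathbb E\big[\phi\,|\det D\mathcal F|\;\big|\;\mathcal F(t,\nu)=0\big]\,p_{\mathcal F(t,\nu)}(0)\,dt\,d\nu .$$

It applies because $G\mapsto\mathcal F(t,\nu)$ is a submersion at each zero. The zeros $(G,t,\nu)$ thus form a manifold, and the two sides are the coarea formula for its two projections.

For fixed $(t,\nu)$, put $U=K_t^{-1/2}GE_\nu$ and $y=K_t^{-1/2}G\nu$. They are independent, $y\sim\mathcal N(0,K_t^{-1})$, and $U$ has density

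$$(2\pi)^{-m}\det K_t\,\exp\big(-\tfrac12\operatorname{tr}U^TK_tU\big).\tag{3}$$

We have $\mathcal F=U^TU-I$. The normal Jacobian of $U\mapsto U^TU$ is constant on $\{U^TU=I\}$. Hence the conditional law of $U$, multiplied by $p_{\mathcal F}(0)$, is a constant times (3) times the uniform measure on orthonormal frames.

Put $P=U^TK_t^{-1}U$ and $c=U^Ty$. At a zero, $\partial_t\mathcal F=-P$. Moving $\nu$ with velocity $E_\nu h$, for $h\in\mathbb R^2$, gives $\dot E_\nu=-\nu h^T+E_\nu\Omega$ with $\Omega$ antisymmetric. Therefore $\dot{\mathcal F}=-(hc^T+ch^T)$. In the coordinates $(11,22,12)$,

$$|\det D\mathcal F|=\left|\det\begin{pmatrix}P_{11}&P_{22}&P_{12}\\2c_1&0&c_2\\0&2c_2&c_1\end{pmatrix}\right|=2\,c^T\operatorname{adj}(P)\,c .$$

Given $U$, we have $c\sim\mathcal N(0,P)$, so this has mean $4\det P$. Jacobi's identity for complementary minors gives

$$\det K_t\,\det P=\det(V^TK_tV).$$

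Also $\operatorname{tr}U^TK_tU=\operatorname{tr}U^TKU+2t$, and none of these factors depends on $\nu$. After randomizing the two bases, we obtain (1) up to a constant that depends only on $m$.

To find the constant, take $K=0$. Acceptance is then almost sure, and $\int_0^\infty e^{-s}s^\ell ds=\ell!$. ∎

**Proof of Theorem 1.** For each fixed orthogonal $[U,V]$, the pair $(U^TS,V^TS)$ is standard Gaussian. By Lemma 1, on acceptance $(Z,Y,s)$ has sub-probability density

$$e^{-\frac12\operatorname{tr}ZLZ^T}\cdot\frac{e^{-s}}{\ell!}\det(YLY^T+sI)$$

relative to standard Gaussian and Lebesgue measure. This product form proves parts 1 and 2. The first factor has Gaussian mean $\prod_i(1+a_i)^{-1}$.

For the second factor, Cauchy–Binet gives

$$\det(B+sI)=\sum_{|J|\le\ell}s^{\ell-|J|}\Big(\prod_{j\in J}a_j\Big)\det(Y_J^TY_J).\tag{4}$$

Under Gaussian measure, if $|J|=k$, then $\det(Y_J^TY_J)$ is a product of independent chi-square variables with $\ell,\dots,\ell-k+1$ degrees of freedom. Its mean is $\ell!/(\ell-k)!$. The second factor therefore has Gaussian mean

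$$\sum_{k\le\ell}e_k(a)\,\frac{e^{-s}s^{\ell-k}}{(\ell-k)!},\tag{5}$$

whose integral over $s$ is $F(a)$. Since $\mathbb P(N=k)=e_k(a)/\prod_i(1+a_i)$, the acceptance probability and part 3 follow. ∎

**Proof of Corollary 1.** A sum of independent Bernoulli variables has a median equal to the floor or the ceiling of its mean (Jogdeo & Samuels, 1968). This gives the first claim. The second is the Chernoff bound for $\mathbb P(N\ge m-1)$. ∎

### 8.2 Proofs of Theorems in Section 4

Unless stated otherwise, expectations are now conditional on acceptance. Write $\mathbb P_a$ for the law of $(Y,s)$, which has density $e^{-s}\det(B+sI)/(\ell!F(a))$. Put $R=(B+sI)^{-1}$.

**Proof of Theorem 2.** The matrix $\det(B+sI)R$ is polynomial in $(Y,s)$, and $wB^{-1}\preceq R$ when $B$ is invertible. Thus all expectations below exist. They are diagonal matrices, because changing the sign of a column of $S$ leaves $K$ unchanged.

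For the first term of (2), use $\det(B+sI)\,y_i^TRy_i=\partial_{a_i}\det(B+sI)$. By (5),

$$\mathbb E[Y^TRY]_{ii}=\frac{\partial_{a_i}F(a)}{F(a)}=\frac{\sum_{k<\ell}e_k(a^{(i)})}{F(a)}.\tag{6}$$

We claim that the second term satisfies

$$\mathbb E\big[\tfrac w2S^T\Pi S\big]_{ii}=\frac{e_\ell(a^{(i)})}{(1+a_i)F(a)}.\tag{7}$$

If $\operatorname{rank}L<\ell$, both sides vanish. Otherwise $B$ is almost surely invertible, and

$$\Pi=I-K^{1/2}VB^{-1}V^TK^{1/2}.$$

The density (1) is invariant under orthogonal maps that commute with $K$, including reflections in its eigenvectors. Therefore $\mathbb E[wVB^{-1}V^T\mid S]$ commutes with $K$. Inside the expectation we may thus replace $\Pi$ by $I-VB^{-1}V^TK$.

Since $S^TS=Y^TY+Z^TZ$ and $(I-Y^TB^{-1}YL)Y^T=0$,

$$S^T(I-VB^{-1}V^TK)S=(I-Y^TB^{-1}YL)\,Z^TZ .$$

By Theorem 1, $Z$ is independent of $(Y,s)$ and $\mathbb EZ^TZ=2(I+L)^{-1}$. Next,

$$\det B\,(1-a_iy_i^TB^{-1}y_i)=\det(B-a_iy_iy_i^T),$$

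whose Gaussian mean is $\ell!\,e_\ell(a^{(i)})$. Hence $\mathbb E[w(1-a_iy_i^TB^{-1}y_i)]=e_\ell(a^{(i)})/F(a)$, which proves (7).

Finally,

$$F(a)=(1+a_i)\sum_{k<\ell}e_k(a^{(i)})+e_\ell(a^{(i)}),$$

so (6) and (7) sum to $1/(1+a_i)$. The claims about the estimators follow from $x^*=A^T(I+L)^{-1}b$ and $H^{-1}=I-A^T(I+L)^{-1}A$. ∎

We now prepare for Theorem 3. Up to sign, both errors have the form

$$\delta=A^T\big(S^T\Phi S(I+L)-I\big)r,$$

with $r=b-Ax^*$ or $r=A\Delta^*$. The norm $\|\delta\|_H$ depends on $A$ only through $L$, so we take $A=L^{1/2}$.

Put $\mu=m-d_\lambda\ge\epsilon m$, $X=YA$ and $Q=(X^TX+sI)^{-1}$. Let $\kappa$ be the least number such that $H\preceq\kappa(I+X^TX/m)$. Then

$$\|H^{1/2}QH^{1/2}\|\le\kappa/\min(s,m).\tag{8}$$

Constants $c,C$ may depend on $\epsilon$. We write $\xi=O_*(u)$ if, for each fixed $\alpha<\infty$, we have $\|\xi\|_{L^\alpha}\le C_{\alpha,\epsilon}u$ once $m$ is large enough in terms of $\alpha$ and $\epsilon$. A quantity is *negligible* if it is $O(m^{-\alpha})$ for every $\alpha$.

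**Lemma 2.** *Under the assumptions of Theorem 3:*

1. *$s=\mu+O_*(\sqrt m)$, $\ s\operatorname{tr}R=\mu+O_*(\sqrt m)$, and $\mathbb Ew$ is negligible.*
2. *$\|y_i\|^2=O_*(m)$ uniformly in $i$, and $\kappa=O_*(1)$.*

*These bounds remain true, with the same $\mu$, if one or two entries of $a$ are set to zero.*

**Proof.** View (4) as a mixture over $k=|J|$. The variable $k$ has the law of $N$ given $N\le\ell$, so $\ell-k=\mu+O_*(\sqrt m)$. Given $k$, the variable $s$ is $\mathrm{Gamma}(\ell-k+1,1)$. Given $(Y,s)$, the variable $\ell-k$ is a sum of $\ell$ independent Bernoulli variables whose means are the eigenvalues of $sR$. In particular, $w=\mathbb P(k=\ell\mid Y,s)$. Part 1 follows.

By (4), the density of $Y$ relative to Gaussian measure is a mixture of the variables $\det(Y_J^TY_J)$, each normalized to have mean one. For $|J|=k$, the Gaussian second moment of such a variable is

$$\frac{(\ell+2)(\ell+1)}{(\ell-k+2)(\ell-k+1)} .$$

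The density therefore has $L^2$ norm at most $\mathbb E[m/(\ell-k+1)]\le C$. By Cauchy–Schwarz, it suffices to prove part 2 for standard Gaussian $Y$. The bound on $y_i$ is then immediate.

For $\kappa$ we use the theorem of Gordon (1988). If a set $\mathcal C$ of unit vectors has Gaussian width $W$, then

$$\inf_{v\in\mathcal C}\|Yv\|\ge\sqrt{\ell-1}-W-t$$

with probability at least $1-e^{-t^2/2}$. Take $\mathcal C=\{Ax:\|Ax\|=1,\ \|x\|^2\le\epsilon\}$. Since $\langle z,Ax\rangle\le\|H^{-1/2}A^Tz\|\,\|x\|_H$, we have

$$W\le\sqrt{(1+\epsilon)d_\lambda}\le\sqrt{(1-\epsilon^2)m}.$$

With probability at least $1-e^{-cm}$, every $x$ therefore satisfies either $\|Ax\|^2\le\|x\|^2/\epsilon$ or $\|Xx\|^2\ge cm\|Ax\|^2$. On this event, $\kappa\le C$.

To control the complement, let $J=\{j:a_j>2/\epsilon\}$. Then $|J|\le(1-\epsilon/2)m$ and $\sum_{j\notin J}a_j\le Cm$. From $Y_J(Ax)_J=Xx-X_{J^c}x_{J^c}$ we obtain

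$$\kappa\le1+2/\epsilon+2\|Y_J^\dagger\|_F^2\big(m+\|X_{J^c}\|_F^2\big).$$

The variable $\|Y_J^\dagger\|_F^2$ is a sum of $|J|$ inverse chi-square variables with $\ell-|J|+1\ge cm$ degrees of freedom, so it is $O_*(1)$. Thus $\kappa=O_*(m^2)$. Combined with the exponential probability bound, this gives $\kappa=O_*(1)$.

Zeroing two entries of $a$ lowers $d_\lambda$ by at most two, which proves the last statement. ∎

**Proof of Theorem 3.** By sign symmetry, the quadratic form $r\mapsto\mathbb E\|\delta\|_H^2$ is diagonal. It suffices to take $r$ to be the $i$th coordinate vector. Split $\delta=\delta_0+\delta_1$ according to the two terms of (2).

*Step 1: removing a column.* Define

$$R_j=(B-a_jy_jy_j^T+sI)^{-1},\qquad T_j=y_j^TR_jy_j,\qquad\gamma_j=1-p_j+p_jT_j .$$

The rank-one formulas for inverses and determinants give

$$(1+a_j)Ry_j=\frac{R_jy_j}{\gamma_j},\qquad\frac{d\mathbb P_a}{d\mathbb P_{a^{(j)}}}=c_j\gamma_j,\tag{9}$$

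where

$$c_j=\frac{(1+a_j)F(a^{(j)})}{F(a)}\le\frac1{\mathbb P(N\le\ell)}\le1+\frac Cm .$$

Let $\omega=\mathbf 1\{s\ge\mu/2\}$. Under $\mathbb P_{a^{(j)}}$, the vector $y_j$ is standard Gaussian and independent of $s$ and the other columns. The matrix $R_j$ is the resolvent $R$ of that reduced model. Since $\omega\|R_j\|_F\le C/\sqrt m$, Lemma 2 gives

$$\omega(T_j-1)=O_*(m^{-1/2})\quad\text{under }\mathbb P_{a^{(j)}}.\tag{10}$$

*Step 2: a trace bound.* Let

$$M=RXHX^TR=\sum_ja_j(1+a_j)Ry_jy_j^TR .$$

We have $\|R_jy_j\|^2\le T_j/s$ and $T_j/\gamma_j\le1+|T_j-1|$. By (9), (10) and Lemma 2,

$$\mathbb E_a[\omega\operatorname{tr}M]=\sum_jp_jc_j\,\mathbb E_{a^{(j)}}\Big[\frac{\omega\|R_jy_j\|^2}{\gamma_j}\Big]\le\frac{d_\lambda}\mu\Big(1+\frac C{\sqrt m}\Big).\tag{11}$$

Also, by (8),

$$\omega\operatorname{tr}M\le\omega\,\|H^{1/2}QH^{1/2}\|^2\sum_jp_j\|y_j\|^2=O_*(d_\lambda/m).\tag{12}$$

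Both bounds hold as well for the model $a^{(i)}$, whose matrix $M$ we denote by $M_i$.

*Step 3: the main term.* Computing coordinate by coordinate with (9) gives

$$\|\delta_0\|_H^2=\frac{p_i(T_i-1)^2+y_i^TM_iy_i}{\gamma_i^2}.$$

On the event $\mathcal G=\{s\ge\mu/2,\ T_i\ge1/2\}$, we have $1/\gamma_i\le1+2|T_i-1|$. Changing measure by (9),

$$\mathbb E_a\big[\|\delta_0\|_H^2;\mathcal G\big]\le c_i\,\mathbb E_{a^{(i)}}\Big[\omega\big((T_i-1)^2+y_i^TM_iy_i\big)\big(1+2|T_i-1|\big)\Big].$$

Under $\mathbb P_{a^{(i)}}$, the vector $y_i$ is independent of $(M_i,s)$. Thus (10)–(12) bound the right side by

$$\frac{d_\lambda}\mu+\frac{Cd_\lambda}{m^{3/2}}+\frac Cm.\tag{13}$$

*Step 4: the exceptional event.* By Lemma 2, $\mathbb P_a(s<\mu/2+1)$ is negligible. So is $\mathbb P_a(s\ge\mu/2,\ T_i<1/2)$, by (9), (10) and the fact that $\gamma_i\le1$ on this event.

We have $\delta_0=QX^Ty_i-sQA^Tr$. The definition of $\kappa$ and (8) give

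$$\|\delta_0\|_H^2\le2\kappa(1+\operatorname{tr}R)\|y_i\|^2+2\kappa^2(1+s/m)^2 .$$

When $s\ge\mu/2$, we have $\operatorname{tr}R\le C$. For smaller $s$, put $D(s)=\det(B+sI)$ and $t=\mu/2$. The function $D$ is increasing and $D'=D\operatorname{tr}R$, so

$$\int_0^te^{-s}D'\,ds\le e^{-t}D(t)+\int_0^te^{-s}D\,ds\le3\int_0^{t+1}e^{-s}D\,ds .$$

In other words, $\mathbb E[\operatorname{tr}R\,\mathbf 1\{s<t\}\mid Y]\le3\,\mathbb P(s<t+1\mid Y)$. Since $\kappa$ and $y_i$ depend only on $Y$, Cauchy–Schwarz and Lemma 2 show that $\mathbb E[\|\delta_0\|_H^2;\mathcal G^c]$ is negligible.

*Step 5: the correction.* Put $\beta=\|\Pi SAH^{1/2}\|$. Since $\|H^{-1/2}A^Tr\|\le1$,

$$\|\delta_1\|_H\le\tfrac w2\,\beta\,(\|Sr\|+\beta).$$

Because $Y^TY\preceq S^TS$, we have $SAHA^TS^T\preceq\kappa(K+K^2/m)$.

Let $\zeta=\|U^TKU\|=\|ZA\|^2$. If $v$ is a unit vector in the range of $\Pi$, then $K^{1/2}v=UU^TK^{1/2}v$. Consequently $v^TKv\le\zeta$ and $v^TK^2v\le\zeta^2$, and so $\beta^2\le\kappa(\zeta+\zeta^2/m)$.

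By Theorem 1, $ZA$ is Gaussian with $\mathbb E\|ZA\|_F^2=2d_\lambda$. Hence $\beta^2=O_*(m)$. Likewise $\|Sr\|^2=\|y_i\|^2+\|Zr\|^2=O_*(m)$. Since $0\le w\le1$ and $\mathbb Ew$ is negligible, $\mathbb E\|\delta_1\|_H^2$ is negligible.

The bound (13) therefore holds for $\mathbb E\|\delta\|_H^2$ after increasing $C$. Using $d_\lambda/\sqrt m\le\sqrt{d_\lambda}$ and $\mu\le m$ completes the proof. ∎

**Proof of Corollary 2.** Given the set of workers that answer, their errors are independent and centered, so averaging divides the variance by $q$. For the iteration, $\Delta^*=x_t-x^*$ and $\|A\Delta^*\|\le\|\Delta^*\|_H$. ∎

### 8.3 Proofs of Theorems in Section 5

**Proof of Theorem 4.** By padding with zero columns, we may assume $d=m+1$. The rows of $SA$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=A^TA$ can be any positive definite matrix. Suppose that the answer probability satisfies $p(\Sigma)\ge p_0>0$ for all such $\Sigma$.

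Let $u(\Sigma)$ be the mean first coordinate of the output, counting abstention as zero. Exactness gives

$$u(\Sigma)=p(\Sigma)\,[(\Sigma+I)^{-1}]_{11}.$$

Let $\mathcal D$ be the determinant of the symmetric matrix of operators $\frac{1+\delta_{ij}}2\,\partial/\partial\Sigma_{ij}$. The Fourier transform of the density of $SA$ is $\exp(-\frac12\operatorname{tr}\Sigma T^TT)$, with $T\in\mathbb R^{m\times d}$. Since $\det(T^TT)=0$, the operator $\mathcal D$ annihilates this density.

The derivatives of the density in $\Sigma$ are locally dominated by a multiple of a Gaussian density with larger covariance. We may therefore differentiate under the expectation, and obtain $\mathcal Du=0$.

Put $f(\Sigma)=(\Sigma^{-1})_{11}$. On the positive definite cone, consider

$$\mathcal K=\{h\in L^\infty:\ p_0\le h\le1,\ \ \mathcal D(hf)=0\text{ as a distribution}\}.$$

This set is convex and weak-$*$ compact. It is also nonempty. Indeed, $\mathcal D$ annihilates

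$$t\,u(t\Sigma)=p(t\Sigma)\,[(\Sigma+I/t)^{-1}]_{11},$$

and the last factor converges locally uniformly to $f$ as $t\to\infty$. So any weak-$*$ limit point of $p(t\,\cdot)$ belongs to $\mathcal K$.

The group of upper triangular matrices $\Gamma$ with positive diagonal acts transitively on the cone by $\Sigma\mapsto\Gamma\Sigma\Gamma^T$. This action multiplies both $f$ and $\mathcal D$ by constants. It therefore preserves $\mathcal K$, on which it acts by weak-$*$ continuous affine maps. The group is solvable, so the Markov–Kakutani theorem, applied along its derived series, gives a common fixed point in $\mathcal K$. By transitivity and Fubini's theorem, this fixed point is almost everywhere constant. The constant is at least $p_0$, and hence $\mathcal Df=0$.

On the other hand, the symmetric Cayley identity (see Caracciolo et al., 2013) states that

$$\mathcal D(\det\Sigma)^\alpha=\alpha\big(\alpha+\tfrac12\big)\cdots\big(\alpha+\tfrac{d-1}2\big)(\det\Sigma)^{\alpha-1}.$$

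Differentiating in $\alpha$ at zero, and then in $\Sigma_{11}$, gives

$$\mathcal Df=-\frac{(d-1)!}{2^{d-1}}\,\frac{f}{\det\Sigma}\ne0,$$

which is a contradiction. ∎
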